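\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\upshape(\roman*),itemsep=1pt}

\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bD}{\mathbf D}
\newcommand{\bS}{\mathbf S}
\newcommand{\bE}{\mathbf E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\mean}[1]{\langle #1\rangle_j}

\title{Shear locking of a block preconditioner used in ice-sheet modeling:
sharp eigenvalue bounds for a power-law slab on extruded meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
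\maketitle

\begin{abstract}
The viscosity-scaled pressure mass matrix is a standard approximation of the Schur complement in finite element models of ice flow. Its quality has been attributed to the viscosity-weighted \emph{inf-sup} constant of the continuous problem and to the ordinary \emph{inf-sup} constant of the element. We show that these two constants do not control it. The example is a periodic slab with a stress-free surface, a no-slip bed and power-law exponent $5/4<p<3/2$, on extruded meshes with $N$ equal layers and cells at least as wide as the ice is thick. For Picard or Newton linearization at the interpolated exact flow both constants stay bounded below, but the stiff ice under the surface acts as a plate and the elements lock. On uniform meshes we determine the order of the smallest eigenvalue. For Glen's law with small regularization, a long slab and cell width equal to the thickness, the condition number is of order $N$ for MINI elements. For Taylor--Hood elements it is of order $1$ in two dimensions and $N^{1/4}$ in three. No other weighting of the mass matrix improves these orders, while a correction with one pressure unknown per vertical mesh line removes the growth. The lower bounds persist at the converged discrete solution, with the same exponent for MINI elements and a smaller one for Taylor--Hood elements.
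\end{abstract}

\section{Introduction}

Glacier ice is usually modeled as a shear-thinning power-law fluid. In scaled variables its viscosity is
\begin{equation}\label{eq:visc}
\nu(\bD\bu)=(\eps^2+|\bD\bu|^2)^{\frac{p-2}{2}},
\end{equation}
where $\bD\bu$ is the symmetric gradient of the velocity, $\eps$ is a regularization parameter, and $p=4/3$ for the flow law of \citet{Glen}. The viscosity is large where the ice hardly deforms, and in a grounded ice sheet this happens in a layer under the surface \citep{JM}. Large models discretize the flow on meshes obtained by extruding a horizontal mesh, the footprint, into thin layers. \citet{Isaac} give cells of width 5\,km in ice of thickness 2\,km as typical. The linear systems are commonly solved with a block preconditioner in which the Schur complement $S$ is replaced by the viscosity-scaled mass matrix $M_\nu$.

\citet{HA}, building on \citet{GO} and \citet{He}, enclosed the eigenvalues of $M_\nu^{-1}S$ between the square of a weighted \emph{inf-sup} constant $c_\nu$ and an explicit number. Their two-dimensional experiments led them to suggest that the smallest eigenvalue is nearly independent of $\eps$ and is governed by the ordinary \emph{inf-sup} constant $c_0$ of the element. The natural improvement of their result would be a lower bound that involves only $c_0$ and the constant $c_\nu$ of the continuous problem.

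We show that no such bound exists for the most basic ice flow, the parallel-sided slab. The stiff surface layer is a thin plate resting on softer ice. In the continuous problem a pressure in the soft ice bends this plate at little cost. In the discrete problem every kink of the surface velocity is penalized in proportion to the depth-integrated viscosity $T$. This is shear locking, known from beams and plates \citep{Arnold}, and here it produces small eigenvalues of $M_\nu^{-1}S$.

We take $5/4<p<3/2$, a slab of thickness $1$ and period $L$, and a mesh with $N$ equal layers and horizontal size $h\ge1$. For linearization at the interpolated exact flow, both $c_0$ and $c_\nu$ are bounded below. On uniform meshes, the smallest eigenvalue is nevertheless of exact order
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
\min\{1,\ h^2/T\} & \text{MINI, dimension 2 or 3},\\
\min\{1,\ h^2/T+h^{-2}\} & \text{Taylor--Hood, dimension 2},\\
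\min\{1,\ h^2/T+(h^4T)^{-1/4}+L^{-2}\} & \text{Taylor--Hood, dimension 3}.
\end{cases}
\end{equation}
For Glen's law, $T=\min\{N,\eps^{-1/3}\}$. Every weighted or lumped mass matrix gives a condition number of order at least $1/\Lambda$, and on sufficiently long slabs GMRES with $M_\nu$ needs order $\Lambda^{-1/2}$ steps or more in the worst case. These results come from a description of $S$, up to uniform constants, that holds on any quasi-uniform footprint and also yields a robust preconditioner. We then transfer the lower bounds on the condition number to the converged discrete solution, with a loss for Taylor--Hood elements when $\eps$ is very small.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:prec} introduces the preconditioners and reviews earlier results. The eigenvalue bounds are proved in Section~\ref{sec:theory} under an assumption on the viscosity, which Section~\ref{sec:appl} verifies. Section~\ref{sec:summary} concludes.

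\section{Problem Formulation}\label{sec:problem}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may depend on $p$, the dimension, the shape regularity and quasi-uniformity of the footprint, and the constants in Assumption~\ref{ass}. It never depends on $\eps$, $h$, $N$, $L$ or the parameter $\delta$ introduced below. The $L^2$ product and norm on a set $G$ are $(\cdot,\cdot)_G$ and $\|\cdot\|_G$, and the subscript is omitted for the whole domain.

\subsection{Governing Equations}

Let $d\in\{2,3\}$, $\omega=(\mathbb R/L\mathbb Z)^{d-1}$ and $\Omega=\omega\times(0,1)$. A point is written $(x,z)$, where $z$ is the \emph{depth} below the surface. A velocity is written $\bu=(v,w)$, where $w$ is the $z$-component. We call the $x$-directions horizontal and the $z$-direction vertical. With $\bS(\bY)=\nu(\bY)\bY$, the velocity and the pressure $\varpi$ satisfy
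\[
-\nabla\varpi+\nabla\cdot\bS(\bD\bu)+\mathbf f=\mathbf 0,\qquad \nabla\cdot\bu=0\qquad\text{in }\Omega .
\]
The force $\mathbf f=\be_1+g\be_d$, with $g$ constant, is gravity on an incline. The surface $z=0$ is stress free and $\bu=\mathbf 0$ on the bed $z=1$. We set $\mathcal V=\{\bu\in H^1(\Omega)^d:\bu|_{z=1}=\mathbf 0\}$. Throughout,
\[
0<\eps\le1,\qquad \tfrac54<p<\tfrac32,\qquad n=\tfrac1{p-1}\in(2,4),\qquad \delta_0=\eps^{1/n}.
\]
Glen's law is the case $n=3$.

The exact solution is $\bu_*=U(z)\be_1$, $\varpi_*=gz$, with stress $\bS_*=-z(\be_1\otimes\be_d+\be_d\otimes\be_1)$. Here $U(1)=0$ and $U'=-\sqrt2\,t$, where $t=|\bD\bu_*|$ solves $(\eps^2+t^2)^{(p-2)/2}t=\sqrt2\,z$. The left-hand side has first $t$-derivative $\asymp(\eps+t)^{p-2}$ and second $t$-derivative $O((\eps+t)^{p-3})$. Treating $t\le\eps$ and $t\ge\eps$ separately, and then differentiating implicitly, we find
\begin{equation}\label{eq:exact}
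\eps+t\asymp(z+\delta_0)^n,\quad \nu(\bD\bu_*)\asymp(z+\delta_0)^{1-n},\quad
|t'|\lesssim(z+\delta_0)^{n-1},\quad |t''|\lesssim(z+\delta_0)^{n-2}.
\end{equation}

\subsection{Linearization}

Let $\bu^k$ be an iterate with bounded strain rate and let $\nu_k=\nu(\bD\bu^k)$. The Picard method ($\gamma=0$) and the Newton method ($\gamma=1$) use the form
\[
a'(\bu,\by)=\int_\Omega\nu_k\Big(\bD\bu:\bD\by+\gamma(p-2)\frac{(\bD\bu^k:\bD\bu)(\bD\bu^k:\bD\by)}{\eps^2+|\bD\bu^k|^2}\Big).
\]
By the Cauchy--Schwarz inequality, as in \citet[Lemma~2]{HA},
\begin{equation}\label{eq:newton}
(p-1)\|\nu_k^{1/2}\bD\bu\|^2\le a'(\bu,\bu)\le\|\nu_k^{1/2}\bD\bu\|^2 .
\end{equation}
All results below hold for both values of $\gamma$.

\subsection{Discretization}

The footprint $\Th$ is a conforming, shape-regular, quasi-uniform simplicial mesh of $\omega$ of size $h$, with $1\le h\le L$. Let $N$ be even, $z_j=j/N$ and $\Omega_j=\omega\times(z_j,z_{j+1})$. Each prism $F\times(z_j,z_{j+1})$, $F\in\Th$, is cut conformingly into $d$ simplices without new vertices. Every simplex then has exactly one vertical edge and lies between the graphs of two affine functions on $F$.

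The mesh is called \emph{uniform} if $L=mh$ with $m$ a multiple of $d$, and every box of size $h^{d-1}\times N^{-1}$ is cut into the $d!$ simplices of the Kuhn triangulation around its main diagonal. Its footprint consists of equal intervals, or of squares cut in the direction $(1,1)$. A function is \emph{lattice periodic} if it is invariant under the horizontal translations $h\mathbb Z^{d-1}$.

The pressure space $Q_h$ consists of the continuous piecewise linear functions. The velocity space $V_h\subset\mathcal V$ is either that of the MINI element \citep{ABF}, for which we set $r=1$, or that of the Taylor--Hood element $P2P1$, for which $r=2$. All integrals are exact. If $A$ and $B$ are the matrices of $a'$ and $-(q,\nabla\cdot\bu)$, each non-linear step requires a solve with $\mathcal A=\left[\begin{smallmatrix}A&B^\top\\B&0\end{smallmatrix}\right]$.

For $s=1,2$, let $X_s$ be the space of continuous piecewise polynomials of degree $s$ on $\Th$, and let $I_s$ be Lagrange interpolation of degree $s$ on the full mesh. We regard elements of $X_s$ also as depth-independent functions on $\Omega$, so that $X_1\subset Q_h$. The traces of $q$, $v$ and $w$ on $z=z_j$ are written $q_j$, $v_j$ and $w_j$. Since bubbles vanish on faces, $v_j\in X_r^{d-1}$ and $w_j\in X_r$ for $\bu\in V_h$.

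\section{Preconditioning}\label{sec:prec}

We identify finite element functions with their coefficient vectors. The block preconditioner and the Schur complement $S=BA^{-1}B^\top$ are given by
\begin{equation}\label{eq:schur}
P=\begin{bmatrix}\tilde A&0\\B&-\tilde S\end{bmatrix},\qquad
\langle Sq,q\rangle=\sup_{\bu\in V_h}\frac{|(q,\nabla\cdot\bu)|^2}{a'(\bu,\bu)} .
\end{equation}
The choice $\tilde S=M_\nu$ is defined by $\langle M_\nu q,q\rangle=\|\nu_k^{-1/2}q\|^2$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $\tilde S^{-1}S$ and $\kappa$ for their ratio $\lambda_{\max}/\lambda_{\min}$. The two \emph{inf-sup} constants are
\[
c_0=\inf_{q\in Q_h}\sup_{\bu\in V_h}\frac{(q,\nabla\cdot\bu)}{\|q\|\,\|\bu\|_{H^1}},\qquad
c_\nu=\inf_{q\in L^2}\sup_{\bu\in\mathcal V}\frac{(q,\nabla\cdot\bu)}{\|\nu_k^{-1/2}q\|\,\|\nu_k^{1/2}\bD\bu\|}.
\]
The second one goes back to \citet{GO}. For $\tilde S=M_\nu$, \citet[Proposition~1]{HA} state that
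\begin{equation}\label{eq:HA}
c_\nu^2\le\lambda\le\frac{d}{1+\gamma(p-2)} .
\end{equation}
They derive this for Dirichlet conditions and also test it on a glacier with a stress-free surface. The proof of the lower bound uses the weighted \emph{inf-sup} condition on $V_h\times Q_h$. It is valid if $c_\nu$ is read as the corresponding discrete constant, which is the quantity they compute. Our question is whether that discrete constant is controlled by $c_0$ and the continuous $c_\nu$.

Earlier work points in both directions. \citet{OR} prove a discrete weighted condition, uniform in the contrast, for a viscosity with two constant values. \citet{Rudi} observe numerically that $M_\nu$ deteriorates when there are many stiff inclusions. For constant viscosity, \citet{BW} prove Taylor--Hood stability on certain anisotropic patches in two dimensions. Also for constant viscosity, \citet{Sande} show that slender channels require a pressure Laplacian in addition to the mass matrix, and they find numerically that the mass matrix suffices when one long side carries a traction condition. We know of no earlier result in which $M_\nu$ fails although $c_0$ and $c_\nu$ are both bounded below.

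Our correction has the same additive form as that of \citet{Sande}, with a different footprint operator. For $\psi\in X_r$ let
\[
J(\psi)^2=h\sum_E\|[\nabla\psi]\|_E^2 ,
\]
where $E$ runs over the facets of $\Th$ (points if $d=2$) and $[\cdot]$ denotes the jump. Up to scaling, this is the penalty term of $C^0$ interior penalty methods for plates \citep{BS}. Let $\Pi$ be the $L^2(\omega)$ projection onto $X_r^{d-1}$. For $q\in X_1$ and a number $T\ge1$, fixed in Assumption~\ref{ass}, define
\begin{equation}\label{eq:Xi}
\Xi(q)^2=\langle S_0q,q\rangle=\|\Pi\nabla q\|_\omega^2+\sup_{\psi\in X_r}\frac{|(q,\psi)_\omega|^2}{\|\psi\|_\omega^2+TJ(\psi)^2}.
\end{equation}
The first term describes horizontal flow in the soft ice and the second describes lifting of the surface. The matrix $S_0$ is the Schur complement of a sparse saddle point system on the footprint. With $R$ the inclusion $X_1\to Q_h$, the corrected preconditioner is
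\begin{equation}\label{eq:corr}
M_+^{-1}=M_\nu^{-1}+RS_0^{-1}R^\top .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

We begin with an assumption on the viscosity and five lemmas, which together reduce $S$ to $S_0$.

\begin{assumption}\label{ass}
For some $\delta\in[1/N,1]$, with $\nu_\delta=(z+\delta)^{1-n}$ and $T=\delta^{2-n}$, either
\begin{enumerate}[label=\upshape(\alph*)]
\item $\nu_k\asymp\nu_\delta$ in $\Omega$, or, more weakly,
\item $\nu_k\gtrsim\nu_\delta$ in $\Omega$ and $\nu_k\lesssim1$ for $z\ge1/2$.
\end{enumerate}
\end{assumption}

The lemmas concern only the weight $\nu_\delta$. It is decreasing, is $\gtrsim1$, is $\asymp1$ for $z\ge1/2$, and varies by a bounded factor across each layer. Since $2<n<4$,
\begin{equation}\label{eq:moments}
\int_0^1\nu_\delta\,dz\asymp T,\qquad \int_0^1(z+\delta)^2\nu_\delta\,dz\lesssim1,\qquad 1\le T\le N^2 .
\end{equation}
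Thus the surface layer has large shear stiffness but bounded bending stiffness. We set
\[
\|\bu\|_a=\|\nu_\delta^{1/2}\bD\bu\|,\quad \|q\|_\delta=\|\nu_\delta^{-1/2}q\|,\quad
|q|_S=\sup_{\bu\in V_h}\frac{|(q,\nabla\cdot\bu)|}{\|\bu\|_a},\quad \sigma_0=\min\{1,h^2/T\}.
\]
Note that $|q|_S\le\sqrt d\,\|q\|_\delta$, and that $\|q\|_\delta\asymp\|q\|_\omega$ for $q\in X_1$. We fix smooth functions $\chi(z)$ and $\zeta(z)$ such that $\chi=1$ on $[0,\frac12]$, $\chi(1)=0$, $\operatorname{supp}\zeta\subset(\frac12,1)$ and $\int\zeta=1$.

\begin{lemma}\label{lem:basic}
The following inequalities hold.
\begin{enumerate}
\item $\|\bu\|_{H^1}\lesssim\|\bu\|_a$ for $\bu\in\mathcal V$.
\item $\|\phi-\phi(\cdot,z_j)\|_{\Omega_j}\le N^{-1}\|\partial_z\phi\|_{\Omega_j}$ for $\phi\in H^1(\Omega)$.
\item For a polynomial $\phi$ of bounded degree on a simplex $K$, the averaged $L^1$ and $L^2$ norms and the maximum norm are equivalent. In each of them, $\nabla_x\phi$ is bounded by $Ch^{-1}$ times $\phi$, and $\nabla\phi$ by $CN$ times $\phi$.
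\item Let $\varphi\in X_s$ and let $\eta(z)$ be a fixed Lipschitz function. Above each $F\in\Th$,
\[
|I_s(\eta\varphi)-\eta\varphi|\lesssim N^{-1}\max_F|\varphi|,\qquad|\nabla I_s(\eta\varphi)|\lesssim\max_F|\varphi| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Divide $\omega$ into congruent cubes with side in $[1,2]$ and apply Korn's inequality on each column, whose base is clamped. (ii) Integrate in $z$. (iii) The map $(x,z)\mapsto(x/h,Nz)$ makes $K$ shape regular and of unit size, and $h^{-1}\le N$. (iv) On $\Omega_j$ we have $I_s(\eta\varphi)=\eta(z_j)\varphi+I_s((\eta-\eta(z_j))\varphi)$. The last term is $O(N^{-1}\max_F|\varphi|)$. Now use (iii) and $h\ge1$.
\end{proof}

\begin{lemma}[The continuous problem]\label{lem:cont}
For every $q\in L^2(\Omega)$ there is $\bu\in\mathcal V$ with $\nabla\cdot\bu=q/\nu_\delta$ and $\|\bu\|_a\lesssim\|q\|_\delta$.
\end{lemma}

\begin{proof}
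Let $y=q/\nu_\delta$ have horizontal Fourier coefficients $\hat y(\xi,z)$. Define $\bu'=(v,w)$ by
\[
\hat w(\xi,z)=\int_0^ze^{-|\xi|(z-s)}\hat y(\xi,s)\,ds,\qquad \hat v=-i\frac{\xi}{|\xi|}\hat w,
\]
with $\hat v=0$ for $\xi=0$. Then $\partial_z\hat w+|\xi|\hat w=\hat y$, which says that $\nabla\cdot\bu'=y$. Since $\nu_\delta(z)\le\nu_\delta(s)$ for $s\le z$, Young's inequality gives
$\max\{1,|\xi|\}\|\nu_\delta^{1/2}\hat w\|_{(0,1)}\le\|\nu_\delta^{1/2}\hat y\|_{(0,1)}$.
Hence $\|\nu_\delta^{1/2}\bu'\|+\|\nu_\delta^{1/2}\nabla\bu'\|\lesssim\|q\|_\delta$. The remainder $y'=y-\nabla\cdot(\chi\bu')$ vanishes for $z<1/2$ and satisfies $\|y'\|\lesssim\|q\|_\delta$.

We remove $y'$ separately above each cube $\omega'$ from the proof of Lemma~\ref{lem:basic}(i). Take a standard bump $\psi\in C_c^\infty(\omega')$ with $\int\psi=1$, and the bending field
\[
\bu_\psi=\chi(z)\big(-z\nabla\psi,\ \psi+\tfrac12z^2\Delta_x\psi\big).
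\]
For $z<1/2$ it is divergence free and $|\bD\bu_\psi|\lesssim z$. So $\|\bu_\psi\|_a\lesssim1$ by \eqref{eq:moments}. Also $\int\nabla\cdot\bu_\psi=-1$. Let $\alpha$ be the integral of $y'$ over the box $\omega'\times(\frac12,1)$. Then $y'+\alpha\nabla\cdot\bu_\psi$ has mean zero on this box. By \citet{Bog} it is the divergence of a field $\bu''\in H^1_0$ of the box, whose $H^1$ norm is bounded by a constant times the $L^2$ norm of $y'$ there. Adding the fields $\bu''-\alpha\bu_\psi$ of all columns to $\chi\bu'$ gives $\bu$.
\end{proof}

\begin{lemma}[Vertical variations of the pressure]\label{lem:vert}
For every $q\in Q_h$ there is a weighted average $\bar q\in X_1$ of the traces $q_j$ such that $\|q-\bar q\|_\delta\lesssim|q|_S$.
\end{lemma}

\begin{proof}
The two steps are a weighted, vertical form of the argument of \citet{Verf}. Put $\rho_j=1/\nu_\delta(z_j)$ for $0\le j<N$.

On all simplices that contain a given vertical edge $\ell$, the derivative $\partial_zq$ has the same constant value $g_\ell$. These patches partition $\Omega$. Let $b_\ell$ be the quadratic bubble of $\ell$ if $r=2$, and the sum of the element bubbles of the patch if $r=1$. Take $w=-N^{-2}\sum_\ell\rho_{j(\ell)}g_\ell b_\ell$, where $j(\ell)$ is the layer of $\ell$. It vanishes at $z=0$ and $z=1$, so
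\[
(q,\partial_zw)=-(\partial_zq,w)\asymp N^{-2}\|\partial_zq\|_\delta^2 .
\]
Lemma~\ref{lem:basic}(iii) gives $\|(0,w)\|_a\lesssim N^{-1}\|\partial_zq\|_\delta$. Therefore
\begin{equation}\label{eq:bubble}
N^{-1}\|\partial_zq\|_\delta\lesssim|q|_S .
\end{equation}

Next let $\bar q=\sum\rho_jq_j/\sum\rho_j$ and $\mathcal E^2=N^{-1}\sum\rho_j\|q_j-\bar q\|_\omega^2$. Let $w$ now be the piecewise linear function with $w_0=0$ and $w_{j+1}-w_j=N^{-1}\rho_j(q_j-\bar q)$. Then $w_N=0$. On each simplex of $\Omega_j$, $\partial_zw$ is a vertex value of $\rho_j(q_j-\bar q)$, so $\|\nu_\delta^{1/2}\partial_zw\|\lesssim\mathcal E$. Because $w_0=0$ and $\nu_\delta$ decreases, $\|\nu_\delta^{1/2}w\|\le\|\nu_\delta^{1/2}\partial_zw\|$. Lemma~\ref{lem:basic}(iii) and $h\ge1$ then give $\|(0,w)\|_a\lesssim\mathcal E$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:bubble},
\[
\mathcal E^2=\sum_j(q_j,w_{j+1}-w_j)_\omega=(q,\partial_zw)-\sum_j(q-q_j,\partial_zw)_{\Omega_j}\lesssim|q|_S\,\mathcal E .
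\]
Finally, $\|q-\bar q\|_\delta\lesssim\mathcal E+N^{-1}\|\partial_zq\|_\delta\lesssim|q|_S$.
\end{proof}

The next lemma is the locking mechanism. It identifies the cost of a discrete surface velocity.

\begin{lemma}[Surface velocities]\label{lem:trace}
The following hold.
\begin{enumerate}
\item Every $\bu=(v,w)\in V_h$ satisfies $\|w_0\|_\omega^2+TJ(w_0)^2\lesssim\|\bu\|_a^2$.
\item For every $\psi\in X_r$ there is $\bu\in V_h$ with $w_0=\psi$ and $\|\bu\|_a^2\lesssim\|\psi\|_\omega^2+TJ(\psi)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First, $\|w_0\|_\omega\le\|\partial_zw\|\lesssim\|\bu\|_a$. Let $\tau$ be the smallest level $z_j\ge\delta$, so that $\tau\le2\delta$. Put
\[
\bar w=\frac1\tau\int_0^\tau w\,dz,\qquad \beta=\frac{v(\cdot,0)-v(\cdot,\tau)}{\tau}\in X_r^{d-1}.
\]
Each simplex lies between two affine graphs, so $\bar w$ is a polynomial of bounded degree on each $F\in\Th$. We have
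\[
\nabla w_0-\beta=\nabla(w_0-\bar w)+\frac1\tau\int_0^\tau(\nabla_xw+\partial_zv)\,dz .
\]
Both $\partial_zw$ and $\frac12(\nabla_xw+\partial_zv)$ are entries of $\bD\bu$. An inverse inequality for $w_0-\bar w$ and the Cauchy--Schwarz inequality give
\[
\|\nabla w_0-\beta\|_\omega^2\lesssim(\tau h^{-2}+\tau^{-1})\|\bD\bu\|^2_{\omega\times(0,\tau)}\lesssim\delta^{-1}\delta^{n-1}\|\bu\|_a^2=T^{-1}\|\bu\|_a^2 .
\]
Since $\beta$ is continuous, the discrete trace inequality yields $J(w_0)\lesssim\|\nabla w_0-\beta\|_\omega$.

(ii) Define $\beta\in X_1^{d-1}$ by averaging, at each vertex, the values of $\nabla\psi$ from the adjacent cells. On each cell $\nabla\psi-\beta$ is affine, and its vertex values are bounded by sums of jumps of $\nabla\psi$. Hence $\|\nabla\psi-\beta\|_\omega\lesssim J(\psi)$. Also $\|\beta\|_\omega\lesssim\|\nabla\psi\|_\omega\lesssim\|\psi\|_\omega$. Take
\[
\bu=\big(-I_r(\chi z\beta),\ I_r(\chi\psi)\big).
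\]
By Lemma~\ref{lem:basic}(iv), the part $z>1/2$ contributes $O(\|\psi\|_\omega^2)$ to $\|\bu\|_a^2$. For $z<1/2$ we have $w=\psi$, and above $F$ Lemma~\ref{lem:basic}(iii) gives $|\nabla_xv|\lesssim(z+\delta)\max_F|\beta|$. There the shear $\nabla_xw+\partial_zv$ equals $\nabla\psi-\beta$ if $r=2$. If $r=1$, it equals on each simplex a vertex value of $(\nabla\psi-\beta)|_F$. The two integrals in \eqref{eq:moments} now give the bound.
\end{proof}

\begin{lemma}[Depth-independent pressures]\label{lem:foot}
For $q\in X_1$ we have $|q|_S\asymp\Xi(q)\gtrsim\sigma_0^{1/2}\|q\|_\omega$.
\end{lemma}

\begin{proof}
Taking $\psi=q$ in \eqref{eq:Xi} and using $J(q)\lesssim h^{-1}\|q\|_\omega$ proves the last inequality. Since $T\le N^2$ and $h\ge1$, we also have
\begin{equation}\label{eq:small}
N^{-1}\|\nabla q\|_\omega\lesssim(hN)^{-1}\|q\|_\omega\le\sigma_0^{1/2}\|q\|_\omega .
\end{equation}
For $\bu\in V_h$, integration by parts gives
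\begin{equation}\label{eq:parts}
(q,\nabla\cdot\bu)=-(q,w_0)_\omega-(\nabla q,v).
\end{equation}
As $v_j\in X_r^{d-1}$, we may write $(\nabla q,v)=(\Pi\nabla q,v)+\sum_j(\nabla q-\Pi\nabla q,v-v_j)_{\Omega_j}$. Lemma~\ref{lem:basic}(i), (ii) and \eqref{eq:small} then show that
\begin{equation}\label{eq:horiz}
|(\nabla q,v)|\lesssim\big(\|\Pi\nabla q\|_\omega+\sigma_0^{1/2}\|q\|_\omega\big)\|\bu\|_a .
\end{equation}
Together with \eqref{eq:parts} and Lemma~\ref{lem:trace}(i), this proves $|q|_S\lesssim\Xi(q)$.

For the converse we insert three velocities into \eqref{eq:parts}. The field $(0,I_1(\chi q))$ has $\|\bu\|_a^2\lesssim(1+T/h^2)\|q\|_\omega^2$, which gives $\sigma_0^{1/2}\|q\|_\omega\lesssim|q|_S$. Next let $\varphi=\Pi\nabla q$ and $\bu=(I_r(\zeta\varphi),0)$. By Lemma~\ref{lem:basic}(iv), $\|\bu\|_a\lesssim\|\varphi\|_\omega$ and
\[
(\nabla q,v)=\|\varphi\|_\omega^2+O\big(N^{-1}\|\nabla q\|_\omega\|\varphi\|_\omega\big).
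\]
With \eqref{eq:small} this gives $\|\Pi\nabla q\|_\omega\lesssim|q|_S$. Now \eqref{eq:parts} and \eqref{eq:horiz} imply $|(q,w_0)_\omega|\lesssim|q|_S\|\bu\|_a$ for all $\bu\in V_h$. The field of Lemma~\ref{lem:trace}(ii) therefore bounds the supremum in \eqref{eq:Xi} by $C|q|_S^2$.
\end{proof}

\begin{proposition}[Eigenvalue bounds on extruded meshes]\label{prop:general}
Let the mesh be as in Section~\ref{sec:problem}. Then $c_0\gtrsim1$. Under Assumption~\ref{ass}(a) the following also hold.
\begin{enumerate}
\item $c_\nu\gtrsim1$.
\item For $\tilde S=M_\nu$,
\[
\lambda_{\max}\asymp1,\qquad\lambda_{\min}\asymp\min_{q\in X_1\setminus\{0\}}\frac{\Xi(q)^2}{\|q\|_\omega^2}\gtrsim\min\{1,h^2/T\}.
\]
\item For $\tilde S=M_+$, all eigenvalues are $\asymp1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma_*$ be the minimum in (ii). By Lemma~\ref{lem:foot}, $\sigma_0\lesssim\sigma_*\lesssim1$. For $q\in Q_h$ take $\bar q$ from Lemma~\ref{lem:vert}. Then
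\begin{equation}\label{eq:split}
\|q-\bar q\|_\delta+\Xi(\bar q)\lesssim\|q-\bar q\|_\delta+|q|_S+|q-\bar q|_S\lesssim|q|_S .
\end{equation}
It follows that $\|q\|_\delta\lesssim\sigma_*^{-1/2}|q|_S$. For $\delta=1$ we have $\sigma_0=1$, and Lemma~\ref{lem:basic}(i) gives $c_0\gtrsim1$.

Under Assumption~\ref{ass}(a), Lemma~\ref{lem:cont} gives (i). By \eqref{eq:newton} and \eqref{eq:schur}, $\langle Sq,q\rangle\asymp|q|_S^2$ and $\langle M_\nu q,q\rangle\asymp\|q\|_\delta^2$. So $\sigma_*\lesssim\lambda\lesssim1$ for every eigenvalue. Testing with $q\in X_1$ gives $\lambda_{\min}\lesssim\sigma_*$. Testing with $q=1$ gives $\lambda_{\max}\gtrsim1$, because $\Xi(1)^2=|\omega|$. This proves (ii).

For (iii) we use the usual identity for additive preconditioners,
\[
\langle M_+q,q\rangle=\min_{\bar q\in X_1}\big(\|\nu_k^{-1/2}(q-\bar q)\|^2+\Xi(\bar q)^2\big).
\]
The right-hand side is $\lesssim|q|_S^2$ by \eqref{eq:split}. It is $\gtrsim|q|_S^2$ by the triangle inequality and Lemma~\ref{lem:foot}.
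\end{proof}

\begin{remark}\label{rem:unstructured}
MINI elements lock on every such footprint. Let $\Psi=\cos(\xi x_1)$ with $\xi\in(2\pi/L)\mathbb N$ and $\xi h$ small, and let $q$ be its $L^2$ projection onto $X_1$. Then $\|q\|_\omega^2\asymp|\omega|$ and $\|\nabla q\|_\omega^2\lesssim\xi^2|\omega|$. For $\psi\in X_1$, integration by parts on each cell gives
\[
|(q,\psi)_\omega|=\xi^{-2}|(\nabla\Psi,\nabla\psi)_\omega|\lesssim\xi^{-2}h^{-1}|\omega|^{1/2}J(\psi).
\]
Under Assumption~\ref{ass}(a), Proposition~\ref{prop:general}(ii) gives $\lambda_{\min}\lesssim\xi^2+(Th^2\xi^4)^{-1}$ for $\tilde S=M_\nu$. If $T/h^4$ and $L/h$ are large, we may take the smallest admissible $\xi\ge(h^2T)^{-1/6}$ and obtain $\lambda_{\min}\lesssim(h^2T)^{-1/3}+L^{-2}$.
\end{remark}

\subsection{Determining the smallest eigenvalue on uniform meshes}

Let the mesh be uniform. We allow complex functions and use the Hermitian extensions of all forms. For $\theta\in\Theta=(2\pi/m)\mathbb Z^{d-1}\cap(-\pi,\pi]^{d-1}$, let $q_\theta\in X_1$ take the value $e^{i\theta\cdot a}$ at the vertex $ha$. Then
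\[
|q_\theta|\le1,\qquad\|q_\theta\|_\omega^2\asymp|\omega|,\qquad\|\nabla q_\theta\|_\omega^2\asymp|\theta|^2h^{-2}|\omega| .
\]
Let $\Delta_1\psi=\psi(\cdot+h\be_1)-\psi$. For $d=3$, define $\Delta_2$ and $\Delta_3$ in the same way with the steps $h\be_2$ and $h(\be_1+\be_2)$.

The next lemma quantifies the shortage of $C^1$ functions in $X_r$. That $C^1$ quadratics on this triangulation cannot approximate general functions is classical \citep{dBD}. The link between such shortages and locking is known from nearly incompressible elasticity \citep{BaSu}.

\begin{lemma}\label{lem:diff}
On a uniform footprint the following hold.
\begin{enumerate}
\item $\|\Delta_1^2\psi\|_\omega\lesssim hJ(\psi)$ for $\psi\in X_1$.
\item $\|\Delta_1\Delta_2\Delta_3\psi\|_\omega\lesssim hJ(\psi)$ for $\psi\in X_2$, if $d=3$.
\item $|(q_\pi,\psi)_\omega|\lesssim h|\omega|^{1/2}J(\psi)$ for $\psi\in X_2$, if $d=2$.
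\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), extend $\psi$ periodically and scale to $h=1$. On $[0,1]^{d-1}$ the difference depends only on $\psi$ in $G=[0,3]^{d-1}$. The restrictions of $\psi$ to $G$ lie in a fixed finite-dimensional space. It therefore suffices to show that the difference vanishes when $\psi\in C^1(G)$, since it is then bounded by the jumps in $G$ and we can sum over all cells.

In (i), such a $\psi$ is affine. In (ii), $\partial_1\partial_2\psi$ is piecewise constant. It does not jump across an edge parallel to an axis, because there it is a tangential derivative of the continuous function $\partial_2\psi$ or $\partial_1\psi$. So it is constant on each strip between two diagonals and depends only on $x_1-x_2$. Hence $\Delta_1\Delta_2\psi(x)=\int_{x+[0,1]^2}\partial_1\partial_2\psi$ is annihilated by $\Delta_3$.

For (iii), let $x_a=ha$. On $(x_a,x_{a+1})$ the function $q_\pi$ is odd about the midpoint and $\psi'$ is affine. The integral of $q_\pi\psi$ over this cell is therefore $-(-1)^a\frac{h^2}{12}\big(\psi'(x_a^+)+\psi'(x_{a+1}^-)\big)$. As $m$ is even, summation gives
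\[
\int_\omega q_\pi\psi=-\frac{h^2}{12}\sum_a(-1)^a\big(\psi'(x_a^+)-\psi'(x_a^-)\big),
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For a finite positive measure $\mu$ on $\overline\Omega$, define $M_\mu$ by $\langle M_\mu q,q\rangle=\int|q|^2d\mu$. This covers all weighted mass matrices and all positive diagonal matrices.

\begin{proposition}[Sharp eigenvalue bounds]\label{prop:sharp}
Let the mesh be uniform and let $\Lambda$ be given by \eqref{eq:Lambda}.
\begin{enumerate}
\item Under Assumption~\ref{ass}(a), $\tilde S=M_\nu$ gives $\lambda_{\min}\asymp\Lambda$ and $\kappa\asymp1/\Lambda$.
\item Under Assumption~\ref{ass}(b), every positive definite $\tilde S=M_\mu$ gives $\kappa\gtrsim1/\Lambda$.
\item Fix $h$, $N$, $\eps$ and a lattice periodic iterate satisfying Assumption~\ref{ass}(a). Apply GMRES to $P^{-1}\mathcal A$ with $\tilde A=A$ and $\tilde S=M_\nu$, in the inner product given by $\operatorname{diag}(A,M_\nu)$. For all sufficiently large $m$ there is an initial residual that takes $\gtrsim\Lambda^{-1/2}$ steps to halve.
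\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): The forms $\Xi^2$ and $\|\cdot\|_\omega^2$ are invariant under lattice translations, so the $q_\theta$ are an orthogonal basis of $X_1$ for both. Put $\sigma(\theta)=\Xi(q_\theta)^2/|\omega|$. By Proposition~\ref{prop:general} it suffices to prove
\begin{equation}\label{eq:symbol}
\min_{\theta\in\Theta}\sigma(\theta)\asymp\Lambda .
\end{equation}
We know that $\sigma_0\lesssim\sigma(\theta)\lesssim1$ and $\sigma(0)=1$. Translating $\psi$ by $ha$ multiplies $(q_\theta,\psi)_\omega$ by $e^{-i\theta\cdot a}$.

\emph{MINI.} Take $\theta=(2\pi/d)(1,\dots,1)$. The vertex values of $q_\theta$ sum to zero on every cell. Hence $(\nabla q_\theta,\varphi)_\omega=-(q_\theta,\nabla\cdot\varphi)_\omega=0$ for all $\varphi\in X_1^{d-1}$, that is, $\Pi\nabla q_\theta=0$. By Lemma~\ref{lem:diff}(i),
\[
|(q_\theta,\psi)_\omega|\asymp|(q_\theta,\Delta_1^2\psi)_\omega|\lesssim h|\omega|^{1/2}J(\psi).
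\]
Thus $\sigma(\theta)\lesssim h^2/T$, which proves \eqref{eq:symbol}.

\emph{Taylor--Hood.} For each edge $\ell$ of $\Th$ (each cell if $d=2$), let $\mathbf t_\ell$ be a unit tangent and $b_\ell$ the quadratic bubble. Testing $\nabla q$ with $\sum_\ell b_\ell(\mathbf t_\ell\cdot\nabla q)\mathbf t_\ell$, as in \citet{BP}, shows that $\|\Pi\nabla q\|_\omega\asymp\|\nabla q\|_\omega$. So the first term of \eqref{eq:Xi} contributes $\asymp|\theta|^2/h^2$ to $\sigma(\theta)$. Below, $\Psi=e^{i\theta\cdot x/h}$ and $\theta_0>0$ is a small fixed number.

Let $d=2$. Lemma~\ref{lem:diff}(iii) gives $\sigma(\pi)\lesssim h^{-2}+h^2/T$. For $|\theta|\ge\theta_0$ we have $\sigma(\theta)\gtrsim h^{-2}+\sigma_0$. For $|\theta|\le\theta_0$, let $\psi$ be the $C^1$ quadratic spline with B-spline coefficients $e^{i\theta a}$. Then $J(\psi)=0$. The B-splines form a local partition of unity, so $|\psi-q_\theta|\lesssim|\theta|$, and therefore $\sigma(\theta)\gtrsim1$. This proves \eqref{eq:symbol}.

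Let $d=3$. For $0<|\theta|\le\theta_0$, let $\psi\in X_2$ interpolate $\Psi$. Then $|\psi-q_\theta|\lesssim|\theta|^2$ and $|\nabla\psi-\nabla\Psi|\lesssim|\theta|^3/h$, so $J(\psi)^2\lesssim|\theta|^6h^{-2}|\omega|$. Hence
\[
\sigma(\theta)\gtrsim\alpha_1+\min\{1,\alpha_2\},\qquad\alpha_1=\frac{|\theta|^2}{h^2},\quad\alpha_2=\frac{h^2}{T|\theta|^6}.
\]
This also holds for $|\theta|\ge\theta_0$, because $\sigma(\theta)\gtrsim\sigma_0$. For $\theta\in\Theta\setminus\{0\}$ we have $\alpha_1\gtrsim L^{-2}$, $\alpha_2\gtrsim h^2/T$ and $\alpha_1+\alpha_2\ge\alpha_1^{3/4}\alpha_2^{1/4}=(h^4T)^{-1/4}$. So $\sigma(\theta)\gtrsim\Lambda$.

Conversely, let $\theta=(s,s)\in\Theta$ with $0<s\le2\pi/3$. Since $|e^{is}-1|^2|e^{2is}-1|\gtrsim s^3$, Lemma~\ref{lem:diff}(ii) gives $|(q_\theta,\psi)_\omega|\lesssim s^{-3}h|\omega|^{1/2}J(\psi)$. Thus
\[
\sigma(\theta)\lesssim\frac{s^2}{h^2}+\frac{h^2}{Ts^6}.
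\]
Put $s_*=(h^4/T)^{1/8}$. If $s_*\ge2\pi/3$, the choice $s=2\pi/3$ gives $\sigma(\theta)\lesssim h^2/T$. Otherwise take the smallest multiple $s$ of $2\pi/m$ with $s\ge s_*$. It is at most $2\pi/3$ because $3$ divides $m$, and it gives $\sigma(\theta)\lesssim(h^4T)^{-1/4}+L^{-2}$. This proves \eqref{eq:symbol}.

Proof of (ii): We have $\Lambda\ge1/T\ge N^{-2}$, so we may assume that $N$ is large. Let $q=q_\theta$ attain the minimum in \eqref{eq:symbol}, a statement that does not involve $\nu_k$. Since $\nu_k\gtrsim\nu_\delta$, Lemma~\ref{lem:foot} gives $\langle Sq,q\rangle\lesssim\Lambda|\omega|$ and $\langle S1,1\rangle\lesssim|\omega|$.

Put $q'=I_1(zq)$ and $w=I_1(\zeta q)$. The field $(0,w)$ is supported in $z\ge1/2$, so its $a'$-energy is $O(|\omega|)$. By Lemma~\ref{lem:basic}(iv),
\[
(q',\partial_zw)=(zq,\partial_zw)+O(|\omega|/N)=-\|q\|_\omega^2+O(|\omega|/N).
\]
Hence $\langle Sq',q'\rangle\gtrsim|\omega|$. Since $|q'|\le|q|+C/N$ pointwise,
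\[
|\omega|\lesssim\lambda_{\max}\int|q'|^2d\mu\lesssim\lambda_{\max}\int(|q|^2+N^{-2})\,d\mu
\le\kappa\big(\langle Sq,q\rangle+N^{-2}\langle S1,1\rangle\big)\lesssim\kappa\Lambda|\omega| .
\]

Proof of (iii): All matrices commute with lattice translations. The spectrum of $M_\nu^{-1}S$ is therefore the union, over $\theta\in\Theta$, of the spectra of a problem on one column of boxes with phase shift $\theta$. That problem does not depend on $m$ and is defined for every real $\theta$. Its matrices are continuous in $\theta$, and its viscous block is positive definite because of the no-slip bed. So its smallest eigenvalue $\lambda_1(\theta)$ is continuous.

If $q$ is lattice periodic, then $\bar q$ in \eqref{eq:split} is constant, and $\sigma(0)=1$ gives $\lambda_1(0)\gtrsim1$. By (i), $\min\lambda_1\lesssim\Lambda_\infty:=\lim_{m\to\infty}\Lambda\le\Lambda$. If $\Lambda_\infty$ is not small there is nothing to prove. Otherwise the range of $\lambda_1$ contains an interval $[\lambda_-,\lambda_+]$ with $\lambda_-\asymp\Lambda_\infty$ and $\lambda_+-\lambda_-\asymp1$. The eigenvalues become dense in it as $m\to\infty$.

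Let $l=\lfloor\frac14((\lambda_+-\lambda_-)/\lambda_-)^{1/2}\rfloor$ and let $\varrho$ be any polynomial of degree at most $l$ with $\varrho(0)=1$. Chebyshev's extremal property gives
\[
\max_{[\lambda_-,\lambda_+]}|\varrho|\ge\exp\Big(-l\operatorname{arcosh}\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)\ge e^{-1/2}>0.6 .
\]
By Markov's inequality, for large $m$ every such $\varrho$ has modulus at least $0.55$ at some eigenvalue. For a self-adjoint matrix and fixed $l$, the worst-case relative residual after $l$ steps equals the minimum over $\varrho$ of the maximum of $|\varrho|$ on the spectrum \citep{GG,Joubert}. So there is one $q$ such that $\varrho(M_\nu^{-1}S)q$ has more than half the $M_\nu$-norm of $q$ for all these $\varrho$. Finally,
\[
P^{-1}\mathcal A=\begin{bmatrix}I&A^{-1}B^\top\\0&M_\nu^{-1}S\end{bmatrix},
\]
so the residual $(0,q)$ takes at least $l+1\gtrsim\Lambda^{-1/2}$ steps to halve.
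\end{proof}

\begin{remark}
For the Picard method and $\tilde S=M_\nu$, $\lambda_{\min}$ is the square of the discrete weighted \emph{inf-sup} constant. Under Assumption~\ref{ass}(a) that constant is thus of order $\Lambda^{1/2}$ on uniform meshes, although $c_0$ and $c_\nu$ are of order one. With a stress-free surface, the lower bound in \eqref{eq:HA} therefore cannot hold with the continuous $c_\nu$, even after multiplication by a positive factor depending on a lower bound for $c_0$.
\end{remark}

\section{Application to the Slab Flow}\label{sec:appl}

\subsection{The viscosity of the iterates}

It remains to verify Assumption~\ref{ass}. We do so for the interpolant of the exact flow, which is the shallow-ice initial guess in this geometry, and for the solution $(\bu_h,\varpi_h)\in V_h\times Q_h$ of the discrete non-linear problem. The latter is the state at which \citet{HA} compute their eigenvalues.

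\begin{proposition}\label{prop:iter}
The following hold.
\begin{enumerate}
\item On any mesh of Section~\ref{sec:problem}, $\bu^k=I_1\bu_*$ satisfies Assumption~\ref{ass}(a) with $\delta=\max\{\delta_0,1/N\}$.
\item Let the mesh be uniform. Put $\delta_*=1/N$ for MINI, $\delta_*=N^{-3/(n+1)}$ for Taylor--Hood, and $\delta=\max\{\delta_0,\delta_*\}$. Then
\begin{equation}\label{eq:pointwise}
|\bD\bu_h-\bD\bu_*|\lesssim\delta_*(z+\delta)^{n-1}\quad\text{in }\Omega .
\end{equation}
With this $\delta$, the iterate $\bu^k=\bu_h$ satisfies Assumption~\ref{ass}(a) if $\delta_0\ge\delta_*$. It satisfies Assumption~\ref{ass}(b) for every $\eps\in(0,1]$ if $N\ge N_0(p,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Proof of (i): On $\Omega_j$, $|\bD I_1\bu_*|$ is the mean of $t$ over $(z_j,z_{j+1})$. By \eqref{eq:exact}, $\eps+|\bD I_1\bu_*|\asymp(z+\delta)^n$.

Proof of (ii): The velocity $\bu_h$ minimizes a strictly convex functional over the discretely divergence-free fields, and $\varpi_h$ is unique because $c_0>0$. Both are therefore lattice periodic. In particular $\vartheta=\varpi_h-gz$ is a piecewise linear function of $z$ alone. It satisfies
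\begin{equation}\label{eq:error}
(\bS(\bD\bu_h)-\bS_*,\bD\by)=(\vartheta,\nabla\cdot\by)\qquad\text{for all }\by\in V_h .
\end{equation}
We use the standard inequalities \citep[see, e.g.,][]{DE}, with $e=|\bY-\bZ|$,
\begin{equation}\label{eq:mono}
|\bS(\bY)-\bS(\bZ)|\,e\asymp(\bS(\bY)-\bS(\bZ)):(\bY-\bZ)\asymp(\eps+|\bZ|+e)^{p-2}e^2 .
\end{equation}
Let $\mean{\cdot}$ be the mean over $\Omega_j$, and put $\bE_j=\bD\bu_*(z_j)$ and $\tau_j=\delta_*(z_j+\delta)^{n-1}$. Since $\delta_*\ge1/N$, \eqref{eq:exact} gives $|\bD\bu_*-\bE_j|\lesssim\tau_j$ on $\Omega_j$. By periodicity and Lemma~\ref{lem:basic}(iii), \eqref{eq:pointwise} follows once we show
\begin{equation}\label{eq:goal}
\mean{|\bD\bu_h-\bE_j|}\lesssim\tau_j .
\end{equation}

\emph{MINI.} A lattice periodic $\by\in V_h$ is a piecewise linear function of $z$ plus bubbles. So there is a field in $V_h$ whose gradient equals $\nabla\by$ on $\Omega_j$ and vanishes elsewhere. For such $\by$, \eqref{eq:error} therefore holds on each layer separately. On $\Omega_j$ put
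\[
e=|\bD\bu_h-\bE_j|,\qquad\phi_j(s)=(\eps+|\bE_j|+s)^{p-2}s,\qquad\mathcal G_j=\mean{\phi_j(e)e}.
\]
The function $\phi_j$ is increasing, so $\mean{\phi_j(e)}\mean{e}\le\mathcal G_j$ by Chebyshev's integral inequality. Also $|\bS_*-\bS(\bE_j)|\lesssim1/N$ and $|\nabla\cdot\bu_h|\le\sqrt d\,e$ on $\Omega_j$.

Testing with $(1-z)\be_d$ bounds $|\mean{\vartheta}|$. Testing with $\be_d$ times the sum of all bubbles bounds $N^{-1}|\vartheta'|$. With \eqref{eq:mono}, the result is
\[
\max_{\Omega_j}|\vartheta|\lesssim\mean{\phi_j(e)}+N^{-1}.
\]
Next test with $\bu_h-\bu_I$, where $\bu_I\in V_h$ is the field $U_I(z)\be_1$ with $\bD\bu_I=\bE_j$ on each $\Omega_j$. For some fixed $c>0$ this gives
\[
c\,\mathcal G_j\le CN^{-1}\mean{e}+\mean{\vartheta\,\nabla\cdot\bu_h}.
\]

We sum these inequalities with slowly varying weights, a device familiar from local finite element estimates \citep{NS}. Fix a layer $i$ and put $\alpha_j=(1+\eta)^{-|j-i|}$. Let $\tilde\vartheta\in Q_h$ have the value $\alpha_j\vartheta(z_j)$ on level $j$. Then $(\tilde\vartheta,\nabla\cdot\bu_h)=0$, and $|\tilde\vartheta-\alpha_j\vartheta|\le\eta\alpha_j\max_{\Omega_j}|\vartheta|$ on $\Omega_j$. Hence
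\[
\Big|\sum_j\alpha_j\mean{\vartheta\,\nabla\cdot\bu_h}\Big|\lesssim\eta\sum_j\alpha_j\big(\mathcal G_j+N^{-1}\mean{e}\big).
\]
For a sufficiently small fixed $\eta>0$ we obtain
\begin{equation}\label{eq:weighted}
\sum_j\alpha_j\mathcal G_j\le C_1N^{-1}\sum_j\alpha_j\mean{e}.
\end{equation}
If $\phi_j(s)\le2C_1/N$, then $s\lesssim\tau_j$. Indeed, $s\lesssim N^{-1}(z_j+\delta_0)^{n-1}$ when $s\le\eps+|\bE_j|$, and $s\lesssim N^{-n}$ otherwise. Therefore $2C_1N^{-1}s\le\phi_j(s)s+CN^{-1}\tau_j$ for all $s\ge0$. Setting $s=e$ and using \eqref{eq:weighted} gives $\sum\alpha_j\mean{e}\lesssim\sum\alpha_j\tau_j$. Since $\tau_j\le(1+|j-i|)^{n-1}\tau_i$, the last sum is $\lesssim\tau_i$. This proves \eqref{eq:goal} for layer $i$.

\emph{Taylor--Hood.} Let $\Phi(\bY)=p^{-1}(\eps^2+|\bY|^2)^{p/2}$ and $\mathcal B(\bY,\bZ)=\Phi(\bY)-\Phi(\bZ)-\bS(\bZ):(\bY-\bZ)$. With $e=|\bY-\bZ|$,
\[
(\eps+|\bZ|+e)^{p-2}e^2\lesssim\mathcal B(\bY,\bZ)\le\tfrac12\nu(\bZ)e^2 .
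\]
The first inequality follows by integrating \eqref{eq:mono} along the segment, and the second from the concavity of $\Phi$ in $|\bY|^2$. Since $gz\in Q_h$, every discretely divergence-free $\by$ satisfies $(\mathbf f,\by)=(\bS_*,\bD\by)$. So $\bu_h$ minimizes $\int\mathcal B(\bD\by,\bD\bu_*)$ among such fields.

We compare with $U_I(z)\be_1$, where $U_I(1)=0$ and $U_I'$ is the continuous piecewise linear interpolant of $U'$. By \eqref{eq:exact}, $|U_I'-U'|\lesssim N^{-2}(z+\delta_0)^{n-2}$ for $z\ge1/N$, and $|U_I'-U'|\lesssim zN^{-1}(N^{-1}+\delta_0)^{n-2}$ for $z\le1/N$. Because $n<4$, we have $\int_0^{1/N}z^2(z+\delta_0)^{1-n}dz\lesssim N^{-3}(N^{-1}+\delta_0)^{1-n}$. Because $n>2$, it follows that
\[
\frac1{|\omega|}\int_\Omega\mathcal B(\bD\bu_h,\bD\bu_*)\lesssim N^{-4}\int_0^1(z+\delta_0)^{n-3}dz+N^{-5}(N^{-1}+\delta_0)^{n-3}\lesssim N^{-4}.
\]
Put $e=|\bD\bu_h-\bD\bu_*|$ and $b_j=(z_j+\delta)^n$. As $\eps+|\bD\bu_*|\lesssim b_j$ on $\Omega_j$, we get $\mean{(b_j+e)^{p-2}e^2}\lesssim N^{-3}=\delta_*^{n+1}$. The function $(1+s)^{p-2}s^2$ is convex on $s\ge0$, and $b_j^p=(z_j+\delta)^{n+1}$. For $s=\mean{e}/b_j$, Jensen's inequality therefore gives
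\[
(1+s)^{p-2}s^2\lesssim\big(\delta_*/(z_j+\delta)\big)^{n+1}\le1 .
\]
So $s\lesssim1$, and then $s\lesssim\delta_*/(z_j+\delta)$. This proves \eqref{eq:goal}.

\emph{The viscosity.} By \eqref{eq:exact} and \eqref{eq:pointwise}, $\eps+|\bD\bu_h|\lesssim(z+\delta)^n$, so $\nu_k\gtrsim\nu_\delta$. For $z\ge C_2\delta$ with $C_2$ large, the error in \eqref{eq:pointwise} is at most half of $\eps+|\bD\bu_*|$, so $\nu_k\asymp\nu_\delta$ there. If $\delta=\delta_0$, then $\nu_k\le\eps^{p-2}=\delta^{1-n}\lesssim\nu_\delta$ for $z\le C_2\delta$, which gives (a). If $\delta=\delta_*$, then $C_2\delta\le1/2$ for $N\ge N_0$, which gives (b).
\end{proof}

\subsection{Results for Glen's flow law}

Let $p=4/3$ and let the mesh be uniform. At the interpolant $I_1\bu_*$, Propositions~\ref{prop:general} and~\ref{prop:sharp} hold in full with $T=\min\{N,\eps^{-1/3}\}$. Table~\ref{tab} lists two cases.

\begin{table}[ht]
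\centering
\caption{Exact order of the condition number for Glen's law on uniform meshes, linearized at $I_1\bu_*$, for $\eps\le N^{-3}$ and $L\ge N^{1/8}$. In every case $c_0\asymp c_\nu\asymp1$.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $M_\nu$, $h=1$ & $M_\nu$, $h=N^{1/4}$ & $M_+$, any $h\ge1$\\
\midrule
MINI, $d=2,3$ & $N$ & $N^{1/2}$ & $1$\\
Taylor--Hood, $d=2$ & $1$ & $N^{1/2}$ & $1$\\
Taylor--Hood, $d=3$ & $N^{1/4}$ & $N^{1/2}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

At the converged solution, both propositions hold in full with $T=\eps^{-1/3}$, provided $\eps\ge N^{-3}$ for MINI and $\eps\ge N^{-9/4}$ for Taylor--Hood. For smaller $\eps$ we have proved only the lower bound $\kappa\gtrsim1/\Lambda$, with $T=N$ for MINI and $T=N^{3/4}$ for Taylor--Hood. For instance, converged MINI computations with $\eps\le N^{-3}$ have $\kappa\gtrsim N/h^2$ for every weighted mass matrix. We do not claim that the Taylor--Hood bound is sharp in this last range.

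\section{Summary and Conclusion}\label{sec:summary}

We have studied the Schur complement for a power-law slab with $5/4<p<3/2$, on extruded meshes with equal layers and cells at least as wide as the ice is thick. When the viscosity of the iterate has the profile of Assumption~\ref{ass}(a), the viscosity-scaled mass matrix represents the vertical variations of the pressure correctly. What it misses is confined to depth-independent pressures, which act on a surface layer that the elements cannot bend freely.

This limits how far the bounds of \citet{HA} can be improved. The smallest eigenvalue admits no lower bound in terms of $c_0$ and the continuous $c_\nu$ alone, and it can depend on both the regularization and the number of layers. Changing the weight in the mass matrix does not help, whereas the footprint correction \eqref{eq:corr} does. Two-dimensional tests can also be misleading, since at fixed $h$ Taylor--Hood elements are robust under vertical refinement in two dimensions but not on long slabs in three.

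Our constants are not explicit, and we report no computations. For Glen's law and under Assumption~\ref{ass}(a), Proposition~\ref{prop:general} shows that $M_\nu$ is uniformly effective as long as $N\lesssim h^2$, so the loss appears only beyond that vertical resolution. The case $h\ll1$, sliding beds, and the efficient solution of the footprint system are not treated here.

\end{document}
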